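# A Linear Memory–Age Law for Poisson Sources Sharing an Energy Harvesting Transmitter

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how much a transmitter must remember in order to reduce the Age of Information (AoI) of $N$ independent Poisson sources. We first prove a lower bound on the AoI distribution for every finite-state transmitter, including randomized and time-varying ones. The AoI tail of each source is at least that of an exponential variable with the source's delivery rate, up to an error linear in its share of the memory. We then consider a bufferless transmitter powered by energy harvesting (EH), with Poisson energy arrivals, exponential service, maximum throughput $R$, and $M$ bits of control memory. For equal-rate sources, fixed total rates and a fixed battery, the minimum average AoI is $(N-\Theta(M))/R$ when $\log_2N\le M\le N$ and $N$ is large. We also give a version for unequal rates. Finally, for equal rates and growing overload, we locate the memory size at which the best scaled AoI distribution changes from exponential to uniform. It is of the order of $R$ divided by the rate of one source, provided that this ratio is much larger than $\log N$ and the battery capacity is $o(N)$.

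## I. Introduction

An aggregator in a sensor network receives status updates from many sources and can forward only some of them. Its queueing discipline decides which ones. The result is measured by the AoI of each source, which is the time since the newest delivered update of that source was generated [1].

Abd-Elmagid and Dhillon [2] analyzed an EH-powered aggregator under three last-come-first-served (LCFS) disciplines: no preemption (LCFS-WP), source-agnostic preemption (LCFS-PS), and source-aware preemption (LCFS-SA). They derived the moment generating function (MGF) of AoI for each. They showed that LCFS-SA never has a smaller average AoI than LCFS-PS, and they observed a large standard deviation under all three. This raises the question of whether some other simple discipline could make better use of the source indices.

What is at stake is a factor of two. A source delivered at rate $r$ has average AoI about $1/r$ if its deliveries are Poisson, and about $1/(2r)$ if they are evenly spaced. When updates can be generated on demand, round robin spaces them out using a counter of $\log_2N$ bits. We show that with Poisson arrivals and a fixed total load, any fixed fraction of this gain requires a number of bits proportional to $N$.

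### A. Related Work

Queueing analyses of AoI usually fix a discipline and evaluate it. The stochastic hybrid systems method [3], [4] does so for finite-state queues, and it has been applied to source-aware packet management [5] and to EH transmitters [2], [6]. AoI distributions have recently been obtained for multi-source loss systems with several servers [7]. Such results do not bound the performance of other disciplines.

A second line of work bounds or optimizes AoI over classes of scheduling policies [8], [9], including policies for EH transmitters [10], [11]. The standard throughput-based lower bound has the form $1/(2r)$. These works place no limit on the memory of the policy. The tradeoff in [12] concerns memory occupied by stored updates, and [13] treats finite-memory control of general partially observed decision processes. To our knowledge, the dependence of the optimal multi-source AoI on control memory has not been determined.

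The closest results come from load balancing [14]–[16]. Alon, Gurel-Gurevich and Lubetzky [14] consider $n$ bins, $k$ choices per ball and $m\ge\log n$ bits of memory, and they find a threshold at $km=\Theta(n)$. The threshold in our Theorem 3 is its analogue, with the overload factor in the role of $k$. They prove that $t\ge500km$ balls cause at least $t^2/(9n)$ collisions on average, against about $t^2/(2n)$ for random placement. We cannot afford a constant-factor loss, since the whole range of interest for AoI is a factor of two. Our bound has the exact leading constant and, for the average AoI at fixed load, an error term of the correct order.

Two ingredients of our proof have precedents. Lemma 1 is a variational form, for Poisson inputs, of the streaming information cost of Braverman, Garg and Woodruff [17]. The false alarm estimate in Lemma 2 was suggested by the weak-type inequality for difference quotients in [18]. Both lemmas are proved here in full.

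### B. Contributions

*A distributional lower bound for all finite-state transmitters.* Theorem 1 bounds the AoI tail of each Poisson source in terms of its delivery rate and its share of the memory. Bounds on all moments and on the MGF follow. The energy and channel processes may be arbitrary, as long as they are independent of the update arrivals.

*The order of the gain from memory.* For the system of [2], Theorem 2 shows that $M$ bits raise the sum of the reciprocal average AoIs by an amount of the order of the total rate of the $M$ busiest sources. The constants depend only on the total rates and the battery capacity. The bounds match when $M$ is at least logarithmic in $N$ and this total rate is a large enough multiple of the largest source rate.

*Optimal distributions on both sides of a threshold.* For equal rates, and under the growth conditions of Theorem 3, the three disciplines of [2] are asymptotically optimal in distribution below an explicit memory threshold. Above it, and under growing overload, another discipline halves the average AoI and is asymptotically optimal among all causal disciplines.

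## II. System Model

### A. Network Model

Source $i$ generates updates according to a Poisson process $A_i$ of rate $\lambda_i$, independently of the other sources. We order the rates as $\lambda_1\ge\dots\ge\lambda_N>0$ and write
$$\lambda=\sum_{i=1}^N\lambda_i,\qquad \Lambda_j=\sum_{i\le\min\{j,N\}}\lambda_i .$$

The EH-powered transmitter is that of [2]. It has one exponential server of rate $\mu$ and no waiting room. While the server is idle, energy packets arrive as a Poisson process of rate $\eta$ into a battery of capacity $B\ge1$. Service requires a nonempty battery, and each delivery consumes one energy packet.

The system starts without update packets. The AoI $\Delta_i(t)$ is $t$ minus the generation time of the newest delivered packet of source $i$, and it equals $t$ before the first delivery. Let $r_i$ be the long-run expected delivery rate of source $i$. Let $\Delta_i$ have the limiting time-averaged distribution of $\Delta_i(t)$ on $[0,\infty]$, and let $\bar\Delta_i=\mathbb E[\Delta_i]$. If these limits do not exist, our converse results hold along every sequence of horizons on which they do.

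### B. Queueing Disciplines Considered in this Paper

To allow randomization, each arriving update carries an independent uniform mark.

**Definition 1.** An *$M$-bit discipline* for the EH-powered transmitter has a register with at most $2^M$ values. When an update arrives, the discipline either discards it or puts it in service, replacing any packet being served. At any arrival, harvest, delivery or tick of an exogenous timer, it may rewrite the register or abort a service. Each decision is a measurable function of:

- the register, the battery level and the index of the source in service;
- the current event, including its source index and mark;
- the current time and an independent random seed of unlimited length.

A *causal discipline* is defined in the same way with an unlimited register.

Clocks, schedules, hash functions and computation are therefore free. Only information retained about the past is counted. In particular, the discipline cannot read ages from the destination or use the time stamp of a stored packet as extra memory. The three disciplines of [2] have $M=0$.

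Our main lower bound applies to a wider class. Let the *environment* $\omega$ be any random element independent of the marked arrivals. Let $(\mathcal F_t)$ be the usual augmentation of the filtration generated by $\omega$ and the marked arrivals up to time $t$.

**Definition 2.** A *$(K,L)$-transmitter* has adapted delivery processes and a measurable adapted state $S(t)$ with at most $K$ values, such that:

1. The times and source indices of the deliveries after $t$ are a jointly measurable function of $t$, $S(t)$, $\omega$ and the marked arrivals after $t$.
2. A packet is delivered at most once and must be stored from its arrival until its delivery. At most $L$ packets are stored at any time.

This class allows finite waiting rooms, several exponential servers, erasures and correlated energy arrivals. The environment may even be known in advance.

An $M$-bit discipline gives a $(K,1)$-transmitter with $K=2^M(1+B(N+1))$. Its environment consists of the energy arrivals, a rate-$\mu$ Poisson process of potential service completions, the timer and the seed. For this transmitter,
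$$\ln K+L\le(M+M_0)\ln2,\qquad M_0:=\lceil\log_2(1+B(N+1))\rceil+2. \tag{1}$$

## III. Problem Statement and Solution Approach

We seek the best AoI performance attainable with $M$ bits. For unequal rates, a convenient summary is the *effective update rate*
$$\Phi=\sum_{i=1}^N 1/\bar\Delta_i .$$
An upper bound on $\Phi$ bounds every weighted sum of average AoIs from below. Indeed, for positive weights $u_i$, the Cauchy–Schwarz inequality gives
$$\sum_iu_i\bar\Delta_i\ge\Big(\sum_i\sqrt{u_i}\Big)^2\Big/\Phi. \tag{2}$$

The converse follows the conditional probability $Z_t$ that a given source has no further delivery in a fixed window. Over the window, $Z_t$ rises to one. Between deliveries, a martingale inequality limits the expected rise of its logarithmic running maximum to one unit per delivery. This alone would give the exponential tail.

Any additional rise must be associated with the deliveries themselves. Given the environment, however, $Z_t$ is a function of the state. A sharp rise after an arrival of the source therefore makes that arrival detectable from the state for some time. Lemma 1 shows that all sources share a detection budget of $\ln K$. Lemma 2 shows that the false alarms of the detector are paid for by the slack in the martingale inequality. This cancellation makes the error linear in the memory.

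For achievability, we use disciplines that keep the total admitted rate constant. Their delivery instants are then independent of the order in which the sources are served.

## IV. The Distribution of AoI under a Memory Constraint

**Theorem 1.** *For every $(K,L)$-transmitter fed by independent Poisson sources, there are numbers $m_i\ge0$ with $\sum_im_i\le\ln K+L$ such that, for all $i$ and all $x,\nu>0$,*
$$\mathbb P(\Delta_i>x)\ge e^{-\nu x}\big[1+(\nu-r_i)x-28\lambda_im_i\,x(1+\nu x)\big]. \tag{3}$$
*In particular,*
$$\mathbb P(\Delta_i>x)\ge e^{-r_ix}\big[1-28\lambda_im_i\,x(1+r_ix)\big]. \tag{4}$$

*Proof:* See Appendix A. ∎

The share $m_i$ does not depend on $x$ or $\nu$, so the bound can be integrated.

**Corollary 1.** *For every integer $k\ge1$ and every $0<s<r_i$,*
$$\mathbb E[\Delta_i^k]\ge\frac{k!}{\big(r_i+28(k+2)\lambda_im_i\big)^k},\qquad 
\mathbb E[e^{s\Delta_i}]\ge\frac{r_i}{r_i-s}-28\lambda_im_i\frac{s(3r_i-s)}{(r_i-s)^3}.$$

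*Proof:* Integrating (3) against $kx^{k-1}$ gives
$$\mathbb E[\Delta_i^k]\ge\frac{k!}{\nu^k}+\frac{k\cdot k!}{\nu^{k+1}}\big[\nu-r_i-28(k+2)\lambda_im_i\big].$$
Let $\nu$ decrease to the value at which the bracket vanishes. For the MGF, integrate (4) against $se^{sx}$. ∎

**Corollary 2.** *Every $(K,L)$-transmitter satisfies $\Phi\le\sum_ir_i+\Lambda_{\lceil84(\ln K+L)\rceil}$.*

*Proof:* Corollary 1 gives $1/\bar\Delta_i\le r_i+84\lambda_im_i$. The AoI is at least the time since the last arrival, so also $1/\bar\Delta_i\le\lambda_i$. Hence $1/\bar\Delta_i-r_i\le\lambda_i\min\{1,84m_i\}$. Subject to the bound on $\sum_im_i$, the sum of the right sides is largest when the budget goes to the largest rates. ∎

**Remark 1.** The first inequality in this proof also gives $\Phi\le\sum_ir_i+84\lambda_1(\ln K+L)$. One bit of state is thus worth at most a constant multiple of the rate of a single source, however the sources are jointly encoded.

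## V. The Optimal AoI for an EH-powered Transmitter with $M$ Bits

### A. Throughput and Gated Disciplines

For $0<\alpha\le\lambda$, define
$$\theta(\alpha)=\sum_{j=1}^B(\eta/\alpha)^j,\qquad\psi(\alpha)=1+\frac\alpha\mu+\frac1{\theta(\alpha)},\qquad R(\alpha)=\frac{\alpha}{\psi(\alpha)}.$$
Write $R=R(\lambda)$, $\psi=\psi(\lambda)$ and $\ell=1-1/\psi$. By [2, Props. 1 and 2], $R$ is the throughput of the three LCFS disciplines. Thus $\psi=\lambda/R$ is the overload factor, and $\ell\in(0,1)$ is the fraction of updates these disciplines lose. Since $(\psi(\alpha)-1)/\alpha$ is nondecreasing,
$$1\le\psi(\alpha)\le1+\frac\alpha\lambda(\psi-1). \tag{5}$$

**Proposition 1.** *Every causal discipline satisfies $\sum_ir_i\le R$.*

*Proof:* Let $r=\sum_ir_i$. Let $y_k$ be the long-run fraction of time spent idle with $k$ energy packets, passing to a subsequence if needed. The battery moves from $k-1$ to $k$ at rate $\eta y_{k-1}$. Each move back ends a busy period that began at level $k$, and such periods begin at rate at most $\lambda y_k$. Hence $\eta y_{k-1}\le\lambda y_k$, and
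$$r=\eta\sum_{k<B}y_k\le\eta y_B\sum_{j=1}^B(\lambda/\eta)^j.$$
The server is busy a fraction $r/\mu$ of the time. Therefore
$$1=\frac r\mu+\frac r\eta+y_B\ge r\left[\frac1\mu+\frac1\eta+\frac1{\eta\sum_{j=1}^B(\lambda/\eta)^j}\right]=\frac rR.\qquad∎$$

A *gated discipline of rate $\alpha$* places a gate in front of LCFS-WP. When the register holds $z$, the gate passes each update of source $i$ with probability $\alpha_i(z)/\lambda_i$, where $\sum_i\alpha_i(z)=\alpha$ for all $z$. The register changes only at deliveries, as a function of its value and the delivered source. We require the resulting Markov chain of register values to be irreducible. Let $G_i\ge1$ be the position of the first occurrence of $i$ in the stationary sequence of delivered source indices.

**Proposition 2.** *A gated discipline of rate $\alpha$ satisfies*
$$\bar\Delta_i\le\frac{\mathbb E[G_i]+B+1}{R(\alpha)}. \tag{6}$$
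*The same bound holds for LCFS-WP, LCFS-PS and LCFS-SA, with $\alpha=\lambda$ and $\mathbb E[G_i]=\lambda/\lambda_i$.*

*Proof:* See Appendix B. ∎

### B. The Linear Law

Let $\Phi^*(M)$ be the supremum of $\Phi$ over all $M$-bit disciplines. Let $\Delta^*(M)$ be the infimum of $N^{-1}\sum_i\bar\Delta_i$ over the same class.

**Theorem 2.** *For all source rates, all $\eta,\mu,B$ and every integer $M\ge0$,*
$$\frac{\ell^2(1-\ell)}8\Lambda_M-(2B+4)\lambda_1\;\le\;\Phi^*(M)-R\;\le\;59\,\Lambda_{M+M_0}. \tag{7}$$
*If the source rates are equal, then*
$$N-59\psi\,(M+M_0)\;\le\;R\,\Delta^*(M)\;\le\;N-\frac{\ell^2}8\min\{M,N\}+2B+3. \tag{8}$$

*Proof:* See Appendix C. ∎

**Corollary 3.** *Fix $\lambda,\eta,\mu$ and $B$. Then $\Phi^*(M)-R=\Theta(\Lambda_M)$, uniformly over all $N$, rate vectors and $M$ such that*
$$M\ge M_0,\qquad \Lambda_M\ge\frac{16(2B+4)}{\ell^2(1-\ell)}\lambda_1.$$
*For equal rates, large $N$ and $\log_2N\le M\le N$,*
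$$\Delta^*(M)=\frac{N-\Theta(M)}R .$$

*Proof:* In the first case, $\Lambda_{M+M_0}\le2\Lambda_M$, and the negative term on the left of (7) is at most half of the positive one. In the second case, $M_0=O(M)$ and $M\to\infty$. ∎

**Remark 2.** Proposition 2 gives $\Phi\ge R-(B+1)\lambda_1$ for each discipline of [2]. If $\Lambda_{M+M_0}+B\lambda_1=o(R)$, then (7) shows that no $M$-bit discipline can reduce all of their average AoIs by a common fixed factor.

**Remark 3.** The constants are not optimized, and the lower bound in (8) is informative only for large $N$. For example, take $\mu=1$, $\lambda=3$, $\eta=1.5$ and $B=2$, so that $\psi=16/3$. With $N=10^6$ equal-rate sources, no 100-bit discipline brings the average AoI more than $4\%$ below $N/R$.

### C. The Memory Threshold

We now let the load vary with $N$. For equal rates, define
$$M^*=R/\lambda_1=N/\psi .$$
This is the number of deliveries that the transmitter can make during one mean interarrival time of a source. Let $X$ be the AoI of a uniformly chosen source, multiplied by $R/N$.

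**Theorem 3.** *Consider equal-rate systems with $N\to\infty$, $B=o(N)$ and $M_0=o(M^*)$.*

*(a) If $M=o(M^*)$, every sequence of $M$-bit disciplines satisfies $\liminf\mathbb P(X>x)\ge e^{-x}$ for all $x>0$. Under LCFS-WP, LCFS-PS and LCFS-SA, $X$ converges in distribution to a unit exponential variable, and $\mathbb E[X]\to1$.*

*(b) Every causal discipline satisfies $\mathbb P(X>x)\ge1-x$. If $\psi\to\infty$ and $M/M^*\to\infty$, there are $M$-bit disciplines under which $X$ converges in distribution to a uniform variable on $[0,1]$, and $\mathbb E[X]\to1/2$.*

*Proof:* See Appendix D. ∎

## VI. Conclusion

This paper bounded the AoI distribution of Poisson sources for every finite-state transmitter. For the EH system of [2], it determined the gain from $M$ bits of memory up to constants, in the ranges of Corollary 3. With many equal-rate sources and memory below the threshold $M^*$, the exponential AoI tail of the LCFS disciplines cannot be improved asymptotically. Under growing overload, memory above that threshold recovers the full factor of two. The exact constant in the linear law remains open, as does the case of non-Poisson sources.

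## Appendix

### A. Proof of Theorem 1

A *test* is a jointly measurable family of random variables $h(s,t,z)\in\{0,1\}$ that is predictable in $s$ for each time $t$ and state $z$. Its score for source $i$ is
$$V_i^h(t,z)=\int_{(0,t]}h(s,t,z)\,dA_i(s)-(e-1)\lambda_i\int_0^th(s,t,z)\,ds. \tag{9}$$

**Lemma 1.** *There are measurable functions $I_i\ge0$ with $\sum_iI_i(t)\le\ln K$ such that, for every $i$ and every test $h$, we have $\mathbb E[V_i^h(t,S(t))]\le I_i(t)$ for almost every $t$.*

*Proof:* Fix $t$ and tests $h_1,\dots,h_N$. For each fixed $z$, the variable $\exp\sum_iV_i^{h_i}(t,z)$ is the terminal value of an exponential martingale of the independent Poisson processes, so it has mean one. By Jensen's inequality,
$$\exp\Big(\sum_i\mathbb E[V_i^{h_i}(t,S(t))]\Big)\le\sum_z\mathbb E\Big[\exp\sum_iV_i^{h_i}(t,z)\Big]=K.$$
Let $I_i$ be the Lebesgue essential supremum, over all tests, of the functions $t\mapsto\mathbb E[V_i^h(t,S(t))]$. It can be realized as a pointwise supremum over countably many tests, among which we include the zero test. The tests $h_i$ can be chosen separately for each $i$, so $\sum_iI_i(t)\le\ln K$. ∎

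**Lemma 2.** *Fix a source $i$, a window $(a,b]$ with $a\ge0$, and $H>0$. Let $D$ be the number of packets of source $i$ delivered in the window, let $Q$ be the sum of their storage times, and let $p=\mathbb P(D=0)$. Then*
$$pe^H\ge1+H-\mathbb E[D]-28\lambda_i(1+H)\Big(\mathbb E[Q]+\int_a^bI_i(t)\,dt\Big). \tag{10}$$

*Proof:* Fix $\varepsilon>0$ and set
$$\gamma=\frac1{1+H},\qquad v=7\lambda_i(1+H),\qquad c=b+\frac Hv.$$

*Step 1: The forecast and its tracker.* For $t\in[a,c]$, let
$$Z_t=\mathbb P\big(\text{source $i$ has no delivery in }(t,b]\mid\mathcal F_t\big),$$
so that $Z_t=1$ for $t\ge b$. This is a submartingale with right-continuous mean, and we take its càdlàg version.

The marked arrivals after $t$ are independent of $\mathcal F_t$. Integrating them out in Definition 2 gives $Z_t=\zeta(t,S(t))$ almost surely for each $t$. Here $\zeta(t,z)$ is jointly measurable, is random only through $\omega$, and equals one for $t\ge b$.

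Let $w_t=-H$ for $t\le a$. For $t\in[a,c]$, let $w$ solve
$$\dot w_t=v\min\{1,\xi_t/\varepsilon\},\qquad\xi_t=(\ln Z_t-w_t)^+,$$
with $\ln0=-\infty$. The right side is bounded and Lipschitz in $w_t$, so Picard iteration gives a unique absolutely continuous adapted solution. It satisfies
$$0\le\dot w_t\le v,\qquad0\le\xi_t\le H,\qquad\xi_t\dot w_t\ge v(\xi_t-\varepsilon), \tag{11}$$
and $\dot w_t=0$ whenever $\xi_t=0$.

*Step 2: Charged and free times.* Let $\sigma_1<\dots<\sigma_n$ be the distinct delivery instants of source $i$ in $(a,b]$, so that $n\le D$. Put $\sigma_0=a$, and $\sigma_k=\infty$ for $k>n$. On $\{\sigma_k<\infty\}$, the process
$$Z^k_t:=Z_t\mathbf 1\{t<\sigma_{k+1}\}=\mathbb P(\sigma_{k+1}=\infty\mid\mathcal F_t),\qquad t\in[\sigma_k,c],$$
is a bounded martingale from time $\sigma_k$ onward.

For $1\le k\le n$, let $s_k$ be the last arrival time of source $i$ at or before $\sigma_k$. A packet delivered at $\sigma_k$ arrived no later than $s_k$, so $\sum_k(\sigma_k-s_k)\le Q$. Define the stopping times $\tau_0=a$ and
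$$\tau_k=\inf\{t\ge\sigma_k:\ \ln Z_t^k\le w_{s_k}+2v(t-s_k)\}. \tag{12}$$
The inequality in (12) holds at $c$, and it holds at $\sigma_{k+1}$ if that time is finite. Thus $\tau_k\le\min\{\sigma_{k+1},c\}$. By right-continuity, the inequality also holds at $\tau_k$.

Call the disjoint intervals $[\sigma_k,\tau_k)$, $1\le k\le n$, *charged*, and call the rest of $[a,c]$ *free*. Put
$$C=\mathbb E\sum_{k=1}^n(\tau_k-\sigma_k),\qquad\Xi=\mathbb E\int_{\rm free}\xi_t\,dt .$$

*Step 3: A martingale inequality with slack.* Define
$$U(y)=\begin{cases}y,&0\le y\le1,\\[2pt]1+\ln y+\frac\gamma2(\ln y)^2,&y\ge1.\end{cases}$$
Since $\gamma\le1$, this function is concave and continuously differentiable, and $1+\ln y\le U(y)\le y$. Since $\gamma H\le1$,
$$U(y)\le1+\tfrac32(\ln y)^+\qquad\text{for }0\le y\le e^H. \tag{13}$$

Let $Y_t^k=Z_t^ke^{-w_t}\in[0,e^H]$. Then $dY^k_t=e^{-w_t}dZ_t^k-Y_t^k\dot w_t\,dt$, and concavity gives
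$$U(Y_c^k)-U(Y_{\tau_k}^k)\le\int_{(\tau_k,c]}U'(Y^k_{t-})e^{-w_t}\,dZ_t^k-\int_{\tau_k}^cY_t^kU'(Y_t^k)\dot w_t\,dt.$$
The first integrand is bounded, so the first integral has conditional mean zero given $\mathcal F_{\tau_k}$.

The second integrand vanishes for $t\ge\sigma_{k+1}$. For $t<\sigma_{k+1}$ it equals $(1+\gamma\xi_t)\dot w_t$, because $\dot w_t>0$ implies $Y^k_t=e^{\xi_t}>1$. Taking expectations on $\{\sigma_k<\infty\}$ and summing over $k$, which is permitted since $\mathbb E[D]<\infty$, we obtain
$$\mathbb E\Big[\sum_{k=0}^nU(Y_c^k)+\int_{\rm free}(1+\gamma\xi_t)\dot w_t\,dt\Big]\le\mathbb E\sum_{k=0}^nU(Y_{\tau_k}^k). \tag{14}$$

Write $d_k=w_{\tau_k}-w_{\sigma_k}\ge0$. Only $Y_c^n$ is nonzero, so the terms on the left of (14) satisfy
$$\sum_{k=0}^nU(Y_c^k)=U(e^{-w_c})\ge1-w_c,\qquad\int_{\rm free}\dot w_t\,dt=w_c+H-\sum_{k=1}^nd_k .$$
On the right, $\mathbb E[U(Y_a^0)]\le\mathbb E[Y_a^0]=pe^H$. For $k\ge1$, (12) and the monotonicity of $w$ give
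$$\ln Y_{\tau_k}^k\le2v(\tau_k-s_k)-d_k.$$
This upper bound is nonnegative by (11). Hence (13) yields $d_k+U(Y_{\tau_k}^k)\le1+3v(\tau_k-s_k)$. Substituting these estimates and (11) into (14) gives
$$1+H+\gamma v\,\Xi-\gamma v\varepsilon(c-a)\le pe^H+\mathbb E[D]+3v\big(C+\mathbb E[Q]\big). \tag{15}$$

*Step 4: Charged time requires memory.* For $t\in[a,c]$ and $0\le s\le t$, let
$$h(s,t,z)=\mathbf 1\{\ln\zeta(t,z)>w_s+2v(t-s)\},$$
and let $h=0$ otherwise. This is a test, since $\zeta(t,z)$ is $\mathcal F_0$-measurable and $w$ is continuous and adapted. For $t\ge b$ it does not depend on $z$, so its expected score is $(2-e)\lambda_i\mathbb E\int_0^t h\,ds\le0$. Lemma 1 therefore gives
$$\mathbb E\int_a^cV_i^h(t,S(t))\,dt\le\int_a^bI_i(t)\,dt. \tag{16}$$

By Fubini's theorem, we may replace $\zeta(t,S(t))$ by $Z_t$ on the left. If $t\in[\sigma_k,\tau_k)$, then $h(s_k,t,S(t))=1$ by (12). The first integral in (9) is thus at least one at charged times, and it is always nonnegative.

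Next, $w_s\ge w_t-v(t-s)$, so $h(s,t,S(t))=1$ implies $\xi_t>v(t-s)$. The second integral in (9) is thus at most $\xi_t/v$. We also have $(e-1)\lambda_i/v\le\gamma/4$ and $\mathbb E\int_a^c\xi_t\,dt\le\Xi+HC$. Hence (16) gives
$$\int_a^bI_i(t)\,dt\ge C-\frac\gamma4(\Xi+HC)\ge\frac34C-\frac\gamma4\Xi .$$

It follows that $3vC\le\gamma v\,\Xi+4v\int_a^bI_i$. When this is inserted in (15), the terms in $\Xi$ cancel. Letting $\varepsilon\to0$ and using $3v\le4v=28\lambda_i(1+H)$ proves (10). ∎

To prove the theorem, apply Lemma 2 with $b=a+x$ and $H=\nu x$. The event $D=0$ implies $\Delta_i(a+x)\ge x$.

Let $L_i(t)$ be the number of stored packets of source $i$. Integrate (10) over $a\in[0,T-x]$. Each instant belongs to the window for a set of $a$ of measure at most $x$. Therefore $\int\mathbb E[D]\,da$ is at most $x$ times the expected number of deliveries of source $i$ by time $T$, and
$$\int_0^{T-x}\Big(\mathbb E[Q]+\int_a^{a+x}I_i\Big)da\le x\int_0^T\big(\mathbb E[L_i(t)]+I_i(t)\big)dt.$$

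Pass to a subsequence of horizons on which $T^{-1}\int_0^T(\mathbb E[L_i]+I_i)$ converges for every $i$, and call the limits $m_i$. They do not depend on $x$ or $\nu$, and they sum to at most $L+\ln K$. Divide by $T$ and apply the portmanteau theorem to the closed set $[x,\infty]$. This proves (3) with $\mathbb P(\Delta_i\ge x)$ on the left. The right side is continuous in $x$, so (3) follows. Letting $\nu\to r_i$ gives (4). ∎

### B. Proof of Proposition 2

Updates pass the gate at total rate $\alpha$ whatever the register holds. The delivery instants are therefore those of a single-source system of rate $\alpha$, and they are independent of the sequence of delivered indices.

The same holds for the three LCFS disciplines. Preemption does not change the law of the residual service time. The delivered index is that of the first arrival of the busy period (WP and SA) or of the last one (PS).

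We first show that, from any state, the mean time until the $j$-th delivery is at most $(j+B)/R(\alpha)$. Delete the busy periods from the time axis. The battery level becomes a birth–death chain on $\{0,\dots,B\}$ with up-rate $\eta$ and down-rate $\alpha$. Its stationary rate of down-steps is $R_0=\alpha\theta(\alpha)/(1+\theta(\alpha))$.

Drive two copies of this chain with the same Poisson clocks. Their distance never increases, and it decreases whenever only one copy steps down. Their numbers of down-steps thus differ by at most $B$. Start the second copy from the stationary law seen just after a down-step. Its $(j+B)$-th down-step then occurs at mean time $(j+B)/R_0$, and the $j$-th down-step of the first copy occurs no later. Restoring the busy periods adds a mean time of $j/\mu$. Since $1/R(\alpha)=1/R_0+1/\mu$, the claim follows.

Now observe the stationary system at time zero, and rank the past deliveries starting from the most recent. By stationarity, the time back to rank $j$ has the same law as the time forward to the $j$-th delivery. Likewise, the rank of the latest delivery of source $i$ has the law of $G_i$, and it is independent of the delivery instants. That packet was generated after the delivery of the next higher rank. Conditioning on its rank gives (6). ∎

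### C. Proof of Theorem 2

*Converse.* Since $84\ln2<59$, Corollary 2, Proposition 1 and (1) give
$$\Phi\le R+\Lambda_{59(M+M_0)}\le R+59\Lambda_{M+M_0}.$$
For equal rates, (2) then gives
$$\frac1N\sum_i\bar\Delta_i\ge\frac N\Phi\ge\frac{N/R}{1+59\psi\,(M+M_0)/N},$$
which implies the lower bound in (8).

*Construction.* Let
$$g=\lceil2/\ell\rceil+1\le4/\ell,\qquad J=\min\{\lfloor M/\log_2g\rfloor,\lfloor N/g\rfloor\}.$$
Then $g(J+1)\ge\min\{M,N\}$. Divide the first $gJ$ sources into $J$ consecutive groups of size $g$. Let $q_j$ be the total rate of group $j$, and let $\delta_j=\lambda_{jg}$ be its smallest rate.

For each group, the register points to the member that was delivered most recently. This takes $g^J\le2^M$ values. The gate lowers the rate of that member by $\delta_j$ and passes all other updates. The result is a gated discipline of rate $\alpha=\lambda-\Gamma$, where $\Gamma=\sum_{j\le J}\delta_j\le\lambda/2$.

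*Analysis.* Run the index sequence on a Poisson clock of rate $\alpha$. The mean time until index $i$ appears is then $\mathbb E[G_i]/\alpha$. For a source outside the groups, this equals $1/\lambda_i$.

In group $j$, the pointer moves to any other member $i$ at rate $\lambda_i$, so its stationary law is $\lambda_i/q_j$. If the pointer is not at $i$, the mean wait for $i$ is $1/\lambda_i$. If it is at $i$, the mean wait is
$$\frac1{q_j-\delta_j}+\frac{q_j-\lambda_i}{q_j-\delta_j}\cdot\frac1{\lambda_i}=\frac{q_j}{\lambda_i(q_j-\delta_j)}.$$
Averaging over the pointer and using $q_j\ge g\delta_j$ gives
$$\frac{\mathbb E[G_i]}\alpha=\frac1{\lambda_i}+\frac{\delta_j}{q_j(q_j-\delta_j)}\le\frac1{\lambda_i}+\frac{\ell}{2q_j}. \tag{17}$$

Insert (17) into (6) and use $(1/\lambda_i+y)^{-1}\ge\lambda_i-\lambda_i^2y$ for $y\ge0$. The sum of $\lambda_i^2/q_j$ over group $j$ is at most the largest rate in that group. These largest rates sum to at most $\lambda_1+\Gamma$, because the rates are sorted. Also, $\sum_i\lambda_i^2/\alpha\le2\lambda_1$. Hence
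$$\psi(\alpha)\,\Phi\ge\lambda-\frac{\ell\Gamma}2-(2B+3)\lambda_1 .$$
By (5), $1\le\psi(\alpha)\le(1-\ell\Gamma/\lambda)\,\psi$. Therefore
$$\Phi\ge\frac{\lambda-\ell\Gamma/2}{(1-\ell\Gamma/\lambda)\,\psi}-(2B+3)\lambda_1\ge R+\frac{\ell\Gamma}{2\psi}-(2B+3)\lambda_1 .$$
Sorting also gives $g(\lambda_1+\Gamma)\ge\Lambda_{g(J+1)}\ge\Lambda_M$, so $\Gamma\ge\ell\Lambda_M/4-\lambda_1$. Since $1/\psi=1-\ell$, the lower bound in (7) follows.

For equal rates, $\Gamma=J\lambda/N$ and $q_j=g\lambda/N$. Averaging (6) over the sources and using (17) gives
$$\frac RN\sum_i\bar\Delta_i\le\Big(1-\frac{\ell J}N\Big)\Big(N+\frac{\ell J}2+2B+2\Big)\le N-\frac{\ell J}2+2B+2 .$$
Since $J\ge\ell\min\{M,N\}/4-1$, the upper bound in (8) follows. ∎

### D. Proof of Theorem 3

We use the following fact twice. Let $f$ be a continuous integrable tail function. Suppose that tail functions $f_N$ satisfy $\liminf f_N\ge f$ pointwise and $\limsup\int f_N\le\int f$. Dominated convergence gives $\int(f-f_N)^+\to0$, so $f_N\to f$ in $L^1$. Both the distributions and their means then converge.

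*(a)* Apply (3) with $\nu=R/N$ at the age $xN/R$, and average over the sources. Proposition 1 and (1) give
$$\mathbb P(X>x)\ge e^{-x}\Big[1-28x(1+x)\frac{M+M_0}{M^*}\Big],$$
which proves the lower bound. For the three LCFS disciplines, Proposition 2 gives $\mathbb E[X]\le1+(B+1)/N$. The fact above yields the convergence.

*(b)* The probability of a delivery in a window is at most the expected number of deliveries in it. Hence $\mathbb P(\Delta_i>x)\ge1-r_ix$. Averaging over the sources and using Proposition 1 proves the first claim.

For the second, note that $N/M^*=\psi\to\infty$ and $M^*\to\infty$. Choose integers $g$ with $g/M^*\to\infty$ and $g=o(\min\{M,N\})$, and let $n=\lceil\sqrt{gM^*}\rceil$. Then $n/g\to0$ and $M^*/n\to0$.

Partition the sources into groups with sizes in $[g,2g)$, and visit the groups cyclically. During a visit, admit only those members of the current group that have not yet been delivered in that visit. Admit them at equal rates summing to $\alpha=n\lambda_1$. End the visit when exactly $n$ members remain undelivered.

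More than $n$ members are eligible throughout a visit, so each admitted rate is at most $\lambda_1$. The register stores the current group and its delivered subset. This takes at most $N2^{2g}$ values, which is at most $2^M$ for large $N$. We thus have a gated $M$-bit discipline.

A cycle contains a fixed number $P\le N$ of deliveries. In stationarity, the number of deliveries before the next visit to the group of $i$ begins is uniform on $\{0,\dots,P-1\}$. Each visit misses $i$ independently with probability at most $n/g$, and each contains fewer than $2g$ deliveries. Hence
$$\mathbb E[G_i]\le\frac N2+\frac{Nn}{g-n}+2g=\Big(\frac12+o(1)\Big)N .$$
By (5), $1/R(\alpha)\le1/R+1/\alpha=(1+M^*/n)/R$. Proposition 2 now gives $\mathbb E[X]\le1/2+o(1)$. The fact above, with $f(x)=(1-x)^+$, completes the proof. ∎
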